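# Bounding Rare Influence Tails from Typical Worlds in the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the tail probability of the reach of a seed set by simulation takes time inversely proportional to that probability. We show that exponentially small upper tails can be approximated from *typical* possible worlds of the Independent Cascade model.

Our main tool holds on every network. If a seed set reaches $r$ nodes with probability at least $e^{-L}$, where $L\ge1$, then in most worlds $O(L/\epsilon)$ extra seeds, chosen after seeing the world, raise its reach to $(1-\epsilon)r$. This number is optimal up to a constant. We deduce that a tail exponent of at least 1 is determined by a $k$-MST problem on one sampled world, up to a factor $O(\epsilon^{-1}\log n)$ and a factor $1-\epsilon$ in the reach.

On undirected networks this gives randomized polynomial-time algorithms that (i) estimate the exponent with that guarantee; (ii) approximate within $O(\log n)$ the largest reach attained with probability $\eta\le1/2$, when $\eta$ is relaxed to $\eta^{1+\epsilon}$ for fixed $\epsilon$; and (iii) approximate within $O(\log n)$ the best seed set for any target probability $\eta\le1/(2n)$, relaxing neither the budget nor the probability. On directed networks the logarithmic factors become $O(n^\gamma)$ in polynomial time, for any fixed $\gamma>0$, or polylogarithmic in quasi-polynomial time.

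**Keywords:** Influence Estimation, Influence Maximization, Rare Events, Percolation, Approximation Algorithms

## 1 Introduction

Most cascades in a social network are small, and the few that go viral often matter most. Expected influence, the objective studied since Kempe, Kleinberg and Tardos [14], says little about them. Simpson, Lakshmanan, Srinivasan and Thomo [20] therefore formulated *tail bound queries*, which ask how likely a given reach is or what reach has a given likelihood, and *tail bound optimization*, which asks for the best seeds under these criteria. They showed that the queries are #P-hard and that maximizing the reach at a target probability is NP-hard to approximate within $n^{1-\epsilon}$.

Their query algorithms rely on simulation, and need on the order of $1/\eta$ runs to observe an event of probability $\eta$. Computing the most likely single cascade is no substitute. Consider a hub with $m$ followers and edge probabilities $1/2$. Any particular set of $0.4m$ followers is activated with exponentially small probability, yet some such set is activated almost surely. Activating $0.6m$ followers is genuinely rare, and simulation will not observe it. A general method must account both for unlikely edges and for the number of ways in which a cascade can grow.

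Our contributions are as follows. (1) We prove that luck of probability $e^{-L}$ can be replaced, in a typical world, by $O(L/\epsilon)$ extra seeds at a loss of $\epsilon r$ in reach (Theorem 3.1). The constant is universal. (2) We characterize the upper tail exponent on every network, up to a factor $O(\epsilon^{-1}\log n)$ and the same loss in reach, by a tree problem in one sampled world (Theorem 4.1). This yields query algorithms whose running time is polynomial in $\log(1/\eta)$ for fixed $\epsilon$ (Theorem 4.2). (3) We approximate the seed search problem for every $\eta\le1/(2n)$ (Theorem 5.1). In polynomial time, the ratios in (2) and (3) are logarithmic on undirected networks and $O(n^\gamma)$ on directed ones. So the inapproximability in [20] does not extend to such $\eta$ unless NP $\subseteq$ BPP.

Earlier work on probabilistic guarantees gives bounds that depend on the concentration of the reach [22], or optimizes portfolios of seed sets [17]. The distribution of the reach can be computed on trees [5], and rare large clusters have been simulated without running time guarantees [11]. Feng, Fu and Guo [7] recently gave an FPRAS for the probability of reaching one given node, which we use as a subroutine. We know of no earlier efficient approximation guarantee for exponentially small tails of the reach on general networks.

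The closest inequalities are those of Talagrand [21] and Hutchcroft [13]. Talagrand's bound for certifiable functions gives (1) with order $\sqrt{rL}$ seeds in place of $L$. Hutchcroft's universal tightness theorem bounds the tail of the largest cluster of any undirected network in terms of its typical size. Corollary 3.3 refines this bound.

We borrow Herbst's argument [4] and the tree-graph decomposition of Aizenman and Newman [1]. Estimating the logarithm of a sum by solving a random optimization problem follows Barvinok and Samorodnitsky [2]. Steiner trees have also been used to reconstruct most likely cascades [16].

## 2 Preliminaries

**Independent Cascade Model.** A network $G=(V,E)$ has $n\ge2$ nodes and rational edge probabilities $p(u,v)\in(0,1]$. In a *world* $g$, each edge is *live* independently with its probability. The set $R_g(S)$ consists of the nodes reachable from $S$ along live edges. The *tail exponent* is
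$$I_S(r)=-\ln\Pr[\,|R_g(S)|\ge r\,].$$

In an *undirected* network each edge has one coin and can be used in both directions. The reach then has the same law as in the directed network with $p(u,v)=p(v,u)$. The weighted cascade rule $p(u,v)=1/\mathit{indegree}(v)$ generally gives a directed network. Our statements cover both kinds unless we say otherwise. "With high probability" means with probability $1-O(1/n)$.

**Correlation Inequalities.** Increasing events $A_1,\dots,A_j$ all occur with probability at least $\prod_i\Pr[A_i]$ (Harris [10]). They occur with pairwise disjoint sets of live edges as witnesses with probability at most $\prod_i\Pr[A_i]$ (the BK inequality [3]).

**Two-Terminal Reliability.** Let $\tau(u,v)=\Pr[v\in R_g(\{u\})]$ and $d(u,v)=-\ln\tau(u,v)$. There is an FPRAS for $\tau(u,v)$ on directed and undirected networks [7, Theorems 1 and 2].

**Rooted $k$-MST.** Given nonnegative edge lengths, a root and an integer $k$, this problem asks for a shortest tree directed away from the root with at least $k$ nodes. We write $\alpha$ for the ratio of the algorithm used to solve it.

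- On undirected graphs, $\alpha=2$ is available in polynomial time [8].
- On directed graphs, $\alpha=O(n^\gamma)$ is available in polynomial time for any fixed $\gamma>0$, and $\alpha=O(\log^3n)$ in quasi-polynomial time [6, 12].

## 3 A Tail Bound from Extra Seeds

Fix $S\subseteq V$, an integer $r\ge1$ and a price $0<x\le r$. Suppose that we may buy extra seeds at price $x$ after seeing the world. The *deficit* of the world is
$$D(g)=\min_{B\subseteq V}\Big\{\big(r-|R_g(S\cup B)|\big)_++x|B|\Big\}.$$

**Theorem 3.1.** *On every network,*
$$\Pr[\,|R_g(S)|\ge r\,]\le\exp\Big(-\frac{(\mathbb E D)^2}{150\,rx}\Big).$$

**Corollary 3.2.** *Let $L\ge\max\{I_S(r),1\}$ and $0<\epsilon<1$. With probability at least $7/8$, there is a set $B$ with $|B|\le9600L/\epsilon$ and $|R_g(S\cup B)|\ge(1-\epsilon)r$.*

*Proof.* Take $x=\epsilon^2r/(9600L)$. Theorem 3.1 gives $\mathbb ED\le\sqrt{150rxL}=\epsilon r/8$. By Markov's inequality, $D\le\epsilon r$ with probability at least $7/8$. The minimizing set $B$ then has both properties. ∎

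**Remark.** The order $L/\epsilon$ is optimal. In the hub example, let $\epsilon\le1/8$, let $\epsilon^2m$ be large, and take $r=\lceil(1/2+2\epsilon)m\rceil$. Then $I_S(r)=\Theta(\epsilon^2m)$. A typical world falls $\Omega(\epsilon m)$ nodes short of $(1-\epsilon)r$, and each extra seed adds one node.

To prove Theorem 3.1, we study an optimal depth-first search under an exponential tilt. We cut its run into blocks over which its value changes by a fixed amount. A block can raise the value only if deleting its nodes damages the final forest. The total damage is small, so there are few blocks.

### 3.1 Searches

A *search* maintains a stack and a rooted forest $F$ on the nodes it has visited. Both start empty. Each step is one of the following.

- **Root.** Visit an unvisited node, make it a root of $F$ and push it.
- **Test.** Reveal an untested edge $(u,v)$, where $u$ is on top of the stack and $v$ is unvisited. If the edge is live, the search may accept or decline it. Accepting visits $v$, makes it a child of $u$ and pushes it.
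- **Pop** the stack.
- **Stop.**

Every test reveals a fresh coin. This holds in undirected networks too, since no edge is tested towards a visited node. There are finitely many deterministic searches.

For a set $W$ of visited nodes, let $\rho(W)$ count the nodes of $W\setminus S$ that have no parent in $W$. The *score* of the final forest is
$$T(F)=\max\{\,|W|-x\rho(W):W\subseteq V(F),\ |W|\le r\,\}.$$
Buying the nodes counted by $\rho(W)$ as seeds reaches all of $W$. Hence every search satisfies
$$T(F)\le r-D(g).\tag{1}$$
Ordinary depth-first search from the seeds scores $r$ whenever $|R_g(S)|\ge r$: take $W$ to be the first $r$ nodes visited. Theorem 3.1 is therefore the case $u=\mathbb ED$ of the next lemma.

**Lemma 1.** *For every search and every $u\ge0$,*
$$\Pr[T\ge r-\mathbb ED+u]\le\exp\big(-u^2/(150rx)\big).$$

Fix $\lambda>0$ and put $\theta=\lambda x$. For a history $h$ of steps and outcomes, let $M(h)$ be the maximum of $\mathbb E[e^{\lambda T}\mid h]$ over all ways to continue. Private randomness cannot increase this maximum. By backward induction, fix a deterministic search that is optimal from every history. Along its run, $M$ is a positive martingale that ends at $e^{\lambda T}$.

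Each step changes $\ln M$ by at most $\theta$. Indeed, only tests change $M$. Let $h^+$ and $h^-$ be the histories after a live and a dead outcome of a test of $(u,v)$. Then
$$M(h^-)\le M(h^+)\le e^{\theta}M(h^-).$$
The first inequality holds because a live edge may be declined. For the second, if the live edge is accepted, then after a dead outcome we can make $v$ a root and continue identically. This costs at most $x$ in score. The value before the test is an average of these two values.

Cut the run into *blocks*. A block ends as soon as $\ln M$ differs by at least $4\theta$ from its value at the start of the block, or when the search stops. We use the following notation.

- $J$ is the number of blocks.
- $h_j$ is the history at the end of block $j$, and $h_0$ is the empty history.
- $N_j$ is the set of nodes visited during block $j$.
- $\Delta_j=\ln M(h_j)-\ln M(h_{j-1})$.

For $j>J$, put $h_j=h_J$, so that $N_j=\emptyset$ and $\Delta_j=0$. We have
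$$|\Delta_j|\le5\theta\ \text{ for all }j,\qquad|\Delta_j|\ge4\theta\ \text{ for }j<J.\tag{2}$$

Let $F-N_j$ be the final forest with the nodes of $N_j$ deleted, and define the damage
$$Y_j=T(F)-T(F-N_j)\ge0.$$
Finally, let $\mu$ be the law on runs with density $e^{\lambda T}/M(h_0)$. Given $h_j$, its density with respect to the original conditional law is $e^{\lambda T}/M(h_j)$.

### 3.2 Counting the Blocks

**Lemma 2.** *For every $j\ge 1$, $\Delta_j\le\lambda\,\mathbb E_\mu[Y_j\mid h_j]$.*

*Proof.* Fix a possible history $h_j$, which determines $h_{j-1}$ and $N_j$. We construct a continuation of $h_{j-1}$. It first pops those nodes of its stack that are no longer on the stack in $h_j$. It then simulates the optimal search from $h_j$, without ever visiting $N_j$.

Root steps, and pops and tests at nodes outside $N_j$, are performed for real. Pops of nodes in $N_j$ are ignored. When the simulation tests $(u,v)$ with $u\in N_j$, we supply the outcome from a private coin of bias $p(u,v)$. If the simulation accepts that edge, we visit $v$ as a root.

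At all times, the real stack and visited set equal the simulated ones with $N_j$ removed. Every edge tested for real has also been tested in the simulation. So all real steps are legal.

The simulated forest has the law of $F$ given $h_j$, and the real forest is obtained from it by deleting $N_j$. By the optimality of $M(h_{j-1})$,
$$M(h_{j-1})\ge\mathbb E\big[e^{\lambda T(F-N_j)}\mid h_j\big]=M(h_j)\,\mathbb E_\mu\big[e^{-\lambda Y_j}\mid h_j\big].$$
Jensen's inequality completes the proof. ∎

**Lemma 3.** *In every run, $\sum_jY_j\le2r+x(J-1)$.*

*Proof.* Call $v$ an *exit of block $j$* if its parent lies in $N_j$ and $v$ does not. Let $F_v$ consist of $v$ and its descendants. An exit $v\in N_i$ is *short* if $F_v\subseteq N_i$, and *long* otherwise.

The sets $F_v$ of short exits are pairwise disjoint. This is because a proper descendant of a short exit lies in the same block as its parent, and so is not an exit.

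There are at most $J-1$ long exits. A long exit $v\in N_i$ is still on the stack when block $i$ ends, and $i<J$. At that time the nodes of $N_i$ on the stack form its top segment. The parent of a node on the stack, if there is one, lies directly beneath it. So only the lowest node of the segment can be an exit.

Let $W$ attain $T(F)$. Obtain $W_j$ from $W$ by removing $N_j$ and the sets $F_v$ for all short exits $v$ of block $j$. A node of $W_j$ that loses its parent must be a long exit of block $j$. If that block has $q_j$ long exits, using $W_j$ in the score of $F-N_j$ gives
$$Y_j\le|W\cap N_j|+\sum_{v\text{ short exit of }j}|W\cap F_v|+xq_j.$$
Summed over $j$, each of the first two terms contributes at most $|W|\le r$. The last contributes at most $x(J-1)$. ∎

*Proof of Lemma 1.* The definition of $\mu$ gives
$$\mathbb E_\mu[e^{-\Delta_j}\mid h_{j-1}]=1.\tag{3}$$
By Jensen's inequality, $\mathbb E_\mu\Delta_j\ge0$, and so $\mathbb E_\mu|\Delta_j|\le2\,\mathbb E_\mu(\Delta_j)_+$. Lemma 2 and $Y_j\ge0$ give $\mathbb E_\mu(\Delta_j)_+\le\lambda\mathbb E_\mu Y_j$. Combining these facts with (2) and Lemma 3,
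$$4\theta(\mathbb E_\mu J-1)\le\sum_j\mathbb E_\mu|\Delta_j|\le4\lambda r+2\theta(\mathbb E_\mu J-1).$$
Hence $\mathbb E_\mu J\le1+2r/x\le3r/x$.

Each $\Delta_j$ lies in an interval of length $10\theta$. Hoeffding's lemma [4] and (3) give
$$\mathbb E_\mu[\Delta_j\mid h_{j-1}]\le(10\theta)^2/8.$$
The event $\{J\ge j\}$ is determined by $h_{j-1}$, and $\Delta_j=0$ outside it. Therefore
$$\lambda\mathbb E_\mu T-\ln M(h_0)=\sum_j\mathbb E_\mu\Delta_j\le12.5\,\theta^2\,\mathbb E_\mu J\le37.5\,\lambda^2rx.\tag{4}$$

For a deterministic search $\pi$, let $\psi_\pi(\lambda)=\lambda^{-1}\ln\mathbb E e^{\lambda T}$, and let $\psi=\max_\pi\psi_\pi$. Inequality (4) says that, for each $\lambda$, some maximizer $\pi$ satisfies $\psi_\pi'(\lambda)\le37.5\,rx$.

As a maximum of finitely many smooth functions, $\psi$ is locally Lipschitz. Wherever it is differentiable, its derivative equals that of every maximizer. Also, $\psi(0^+)=\max_\pi\mathbb ET\le r-\mathbb ED$ by (1). Integrating gives
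$$\psi(\lambda)\le r-\mathbb ED+37.5\,\lambda rx.$$
Markov's inequality for $e^{\lambda T}$, with $\lambda=u/(75rx)$, proves the lemma. ∎

### 3.3 The Largest Cluster

**Corollary 3.3.** *In an undirected network, let $K_{\max}$ be the size of the largest cluster of $g$. Let $\Sigma_t$ be the expected total size of the $t$ largest clusters. For every integer $t\ge4$,*
$$\Pr[K_{\max}\ge2\Sigma_t]\le e^{-t/2400}.$$

*Proof.* Take $S=\emptyset$, $r=\lceil2\Sigma_t\rceil$ and $x=r/t$. Buying more than $t$ seeds costs more than $r$, so $\mathbb ED\ge r-\Sigma_t\ge r/2$. Depth-first search of the whole network scores at least $r-x\ge3r/4$ when $K_{\max}\ge r$. Apply Lemma 1 with $u=r/4$. ∎

The estimate $\Sigma_t\le t\,\mathbb EK_{\max}$ recovers an exponential tail of the kind proved in [13], but the corollary can be much stronger. Suppose that a uniformly random node lies in a cluster of size at least $y$ with probability $O(y^{-1/\delta})$. Then $\Sigma_t\le ty+O(ny^{-1/\delta})$. Optimizing over $y$ gives, for large $A$,
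$$\Pr\big[K_{\max}\ge An^{\delta/(\delta+1)}\big]\le\exp(-\Omega(A^{\delta+1})).$$
The power $\delta+1$ matches the sharp powers known for critical random graphs ($\delta=2$ [18]) and critical planar percolation ($\delta=91/5$ [15]).

## 4 Seed Set Queries

The two queries of [20] fix a seed set $S$.

**Problem 1.** *Given $\eta$, find the largest $r^*$ with $\Pr[|R_g(S)|\ge r^*]\ge\eta$.*

**Problem 2.** *Given $r$, find $\Pr[|R_g(S)|\ge r]$, or equivalently $I_S(r)$.*

A *link* is a pair $(u,v)$ of distinct nodes with $\tau(u,v)>0$. Its *length* is
$$\ell(u,v)=d(u,v)+2\ln n.$$
For a set $\Lambda$ of links, write $d(\Lambda)$ and $\ell(\Lambda)$ for the corresponding sums. Let $g+\Lambda$ be the world $g$ with the links added as live edges, undirected if $G$ is undirected. Define
$$\kappa(g,S,r)=\min\{\ell(\Lambda):|R_{g+\Lambda}(S)|\ge r\}.$$
This is a rooted $k$-MST problem. Add an artificial root joined to $S$ by edges of length zero, and give the live edges length zero.

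**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold on every network.*

*(a) $\mathbb E\,e^{-\kappa(g,S,r)}\le e\cdot\Pr[|R_g(S)|\ge r]$. In particular, $\kappa(g,S,r)\le I_S(r)-4$ has probability at most $e^{-3}$ when $I_S(r)$ is finite.*

*(b) Let $L\ge\max\{I_S(r),1\}$ and $0<\epsilon<1$. With probability at least $7/8$,*
$$\kappa\big(g,S,\lceil(1-\epsilon)r\rceil\big)\le C\epsilon^{-1}L\ln n.$$

We will twice use the bound
$$\sum_\Lambda n^{-2|\Lambda|}\le(1+n^{-2})^{n^2}\le e.\tag{5}$$

*Proof of (a).* Fix $\Lambda$, and let $A_\Lambda$ be the increasing event $|R_{g+\Lambda}(S)|\ge r$. If $A_\Lambda$ occurs and each link is realized by a live path, then $|R_g(S)|\ge r$. Harris's inequality gives
$$\Pr[A_\Lambda]\,e^{-d(\Lambda)}\le\Pr[|R_g(S)|\ge r].$$
Now sum $e^{-\kappa}\le\sum_\Lambda\mathbf 1_{A_\Lambda}e^{-d(\Lambda)}n^{-2|\Lambda|}$ in expectation, using (5). The second claim is Markov's inequality. ∎

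For (b), we must pay for links to the extra seeds of Corollary 3.2. The next lemma confines the cascade to a region where these links are short. For $U\subseteq V$, let
$$V_U=\{v:d(u,v)<3\ln n\text{ for some }u\in S\cup U\}.$$

**Lemma 4.** *Let $L\ge\max\{I_S(r),1\}$. There are a set $U$ and a set of links $\Lambda_0$ such that:*

- *$\ell(\Lambda_0)\le9(L+2)$, and every node of $U$ is reachable from $S$ along $\Lambda_0$;*
- *in the network induced on $V_U$, the set $S$ reaches at least $r$ nodes with probability at least $e^{-2L-4}$.*

*Proof.* Call a world *tame* if every set of links $\Lambda$ realized by edge-disjoint live paths satisfies
$$d(\Lambda)\le L+2+2|\Lambda|\ln n.\tag{6}$$
By the BK inequality, a fixed $\Lambda$ is realized in this way with probability at most $e^{-d(\Lambda)}$. By (5), a world fails to be tame with probability at most $e^{-L-1}$. So with probability at least $e^{-L}/2$, the world is tame and $|R_g(S)|\ge r$.

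Fix such a world. Take a forest of live edges that spans $R_g(S)$ and is directed away from its set of roots $S$. Call a directed path of the forest *costly* if its endpoints $u,v$ satisfy $d(u,v)\ge3\ln n$. While some costly path has no marked edge, choose one whose first node is deepest, and mark its first edge.

The chosen paths are edge-disjoint. A later path starts no deeper than an earlier one, so if they shared an edge, the later path would contain the earlier one's marked edge. If $j$ paths are chosen, (6) gives $j\le(L+2)/\ln n$.

Let $U$ be the set of heads of the marked edges. The path to any node of the forest from its nearest ancestor in $S\cup U$, possibly itself, has no marked edge. It is therefore not costly, and so $R_g(S)\subseteq V_U$.

Next take the union of the forest paths from $S$ to $U$, and cut it at the nodes of $U$ and at its branching nodes. This yields at most $2j$ edge-disjoint paths. Their endpoint pairs form a set $\Lambda_0$ that connects $S$ to every node of $U$. By (6),
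$$\ell(\Lambda_0)\le L+2+8j\ln n\le9(L+2).$$

There are at most $1+n^{(L+2)/\ln n}\le2e^{L+2}$ possible sets $U$. One of them therefore arises with probability at least $e^{-2L-2}/4\ge e^{-2L-4}$. Fix it, together with any one of its associated sets $\Lambda_0$. ∎

*Proof of Theorem 4.1(b).* Apply Corollary 3.2 to the network induced on $V_U$, with $2L+4$ in place of $L$. With probability at least $7/8$, there is a set $B\subseteq V_U$ of size $O(L/\epsilon)$ with $|R_g(S\cup B)|\ge(1-\epsilon)r$. Each node of $B$ lies in $S\cup U$ or has a link from $S\cup U$ of length less than $5\ln n$. Add these links to $\Lambda_0$. ∎

**Remark.** The factor $\epsilon^{-1}\log n$ is the true loss of $\kappa$ in the hub example above, where each link adds one node and has length at least $2\ln n$.

Some dependence on $k$-MST is also unavoidable. Take an instance with $m$ edges and polynomially bounded positive integer lengths $c_e$. Seed its root and set $p(e)=2^{-2mc_e}$. If $\mathrm{OPT}_r$ is its optimum for $r$ nodes, a union bound over trees gives
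$$\mathrm{OPT}_r-\tfrac12\le\frac{I_S(r)}{2m\ln2}\le\mathrm{OPT}_r.$$
So guarantees for the exponent transfer to the value of $k$-MST, with the same slack in $r$. In particular, Problem 2 has no FPRAS unless NP = RP, since $k$-MST is NP-hard [19]. For the strong hardness of directed Steiner trees, without slack, see [9].

### 4.1 Query Algorithms

Using [7], compute once an integer estimate $\hat\ell$ of each link length, symmetric if $G$ is undirected. With high probability,
$$\ell\le\hat\ell\le\ell+2\le3\ell$$
for all links. We assume this below, and all tree computations use $\hat\ell$.

**Theorem 4.2.** *Let $0<\epsilon<1$. There are randomized algorithms with the following guarantees, each holding with high probability.*

*(a) For Problem 2, the output $\hat I$ satisfies*
$$I_S(\lceil(1-\epsilon)r\rceil)\le\hat I\le O(\alpha\epsilon^{-1}\log n)\,(I_S(r)+1).$$

*(b) For Problem 1 with $\eta\le1/2$, the output $\hat r$ satisfies*
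$$\Pr[|R_g(S)|\ge\hat r]\ge\eta^{1+\epsilon},\qquad\hat r\ge r^*/O(\alpha\epsilon^{-1}\log n).$$

*Both make polynomially many $k$-MST calls and otherwise run in polynomial time, for fixed $\epsilon$ in (b). The probability $\eta$ is given in binary.*

Part (b) and Section 5 use a standard splitting step.

**Lemma 5.** *Given $\beta>0$ and a tree of length $Z$ with $k$ non-root nodes, one can efficiently find a subtree of length at most $\beta$ containing at least $k/(2Z/\beta+1)$ of these nodes.*

*Proof.* Walk around the tree, traversing each edge twice, and record the first visit to each non-root node. Cover $[0,2Z]$ by at most $2Z/\beta+1$ intervals of length $\beta$. Choose the interval with the most records, and take the part of the walk between its first and last record. ∎

*Proof of Theorem 4.2.* (a) Sample a world and approximate $\kappa(g,S,\lceil(1-\epsilon)r\rceil)$. Add 4 to the length of the resulting tree. By Theorem 4.1, this value satisfies both bounds with probability at least $3/4$. Return the median over $O(\log n)$ worlds.

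(b) Put $L=\ln(1/\eta)$. If $L\le24\epsilon^{-1}\ln n$, use $n^{O(1/\epsilon)}$ simulations and return the largest reach attained with empirical frequency at least $\eta^{1+\epsilon/2}$. Chernoff bounds give both claims.

Otherwise, let $V'$ consist of $S$ and the nodes that have a link from $S$ with $\hat\ell\le L+4\ln n+3$. Run Algorithm 1.

> **Algorithm 1** Reach Query from One World
>
> 1. Sample $g$ and form the $k$-MST instance on $V'$ and the artificial root.
> 2. For each feasible $k$, compute an $\alpha$-approximate tree with $k$ nodes of $V'$, and apply Lemma 5 with $\beta=\epsilon L/3$.
> 3. Return the largest number $r_g$ of nodes of $V'$ in any of these subtrees.

*The output is large.* Every $v\notin V'$ has $d(s,v)>L+2\ln n+1$ for all $s\in S$. So the cascade leaves $V'$ with probability at most $\eta/2$. Delete all edges incident to $V\setminus V'$, keeping the nodes. The resulting network has $I_S(r^*)\le L+1$, and its link lengths are no smaller than those of $G$.

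By Theorem 4.1(b) with slack $1/2$, with probability at least $7/8$ step 2 finds a tree of length $O(\alpha L\log n)$ with at least $r^*/2$ nodes of $V'$. Lemma 5 then gives $r_g\ge r^*/O(\alpha\epsilon^{-1}\log n)$.

*The output is feasible.* The chosen subtree is either attached to $S$ already or can be attached by one link to its top node. Hence
$$\kappa(g,S,r_g)\le\epsilon L/3+L+4\ln n+3\le(1+\epsilon)L-4.$$
Let $r^+$ be the least integer with $I_S(r^+)>(1+\epsilon)L$. Since $\kappa$ is nondecreasing in $r$, Theorem 4.1(a) gives $\Pr[r_g\ge r^+]\le e^{-3}$.

Both claims thus hold with probability at least $3/4$. Return the median of $O(\log n)$ runs. ∎

## 5 Seed Set Search

The two search problems of [20] fix a budget $b\ge1$.

**Problem 3.** *Given $r$, choose $b$ seeds maximizing $\Pr[|R_g(S)|\ge r]$.*

**Problem 4.** *Given $\eta$, choose $b$ seeds maximizing the reach attained with probability at least $\eta$.*

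Since we now choose the seeds, the top of a subtree can be seeded instead of linked. This removes the loss in probability.

**Theorem 5.1.** *Let $0<\eta\le1/(2n)$, and let $r^*$ be the optimum of Problem 4. A randomized algorithm returns, with high probability, a set $S$ and a value $\hat r$ such that*
$$|S|\le b,\qquad\Pr[|R_g(S)|\ge\hat r]\ge\eta,\qquad\hat r\ge r^*/O(\alpha\log n).$$
*It runs in polynomial time with polynomially many $k$-MST calls.*

*Proof.* Assume $n\ge16$, since otherwise any single seed with value 1 suffices. Put $L=\ln(1/\eta)$, and let $S^*$ be optimal. We generate three kinds of candidate pairs $(S,\hat r)$ and return the pair with the largest value. A pair is *feasible* if it satisfies the first two claims.

**Greedy candidates.** For each $k\le n$, the function $\mathbb E\min\{|R_g(S)|,k\}$ is monotone and submodular. Greedy selection with simulation finds a $1/2$-approximate maximizer with high probability [14]. Assign each such set the largest reach attained with empirical frequency at least $1/24$ in polynomially many fresh simulations. With high probability, that reach has true probability at least $1/32\ge\eta$, and it is at least every reach of true probability $1/16$ or more.

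Suppose that $\Pr[|R_g(S^*)|\ge r^*/4]\ge1/4$. For $k=\lceil r^*/4\rceil$, the greedy set has truncated mean at least $k/8$. It therefore reaches $k/16$ nodes with probability at least $1/16$, and its value is at least $r^*/64$. From now on we may assume
$$\Pr[\,|R_g(S^*)|<r^*/4\,]>3/4.\tag{7}$$

**Single-node candidates.** Assign each node the largest reach that it attains with empirical frequency at least $9/(16n)$ in polynomially many simulations. With high probability, that reach has true probability at least $1/(2n)$, and it is at least every reach of true probability $5/(8n)$ or more.

Suppose that $L\le12\ln n$. By Corollary 3.2 with $\epsilon=1/2$ and by (7), with probability at least $5/8$ some set of $O(\log n)$ nodes reaches $r^*/4$ nodes. One of its members then reaches $r^*/O(\log n)$ nodes. Averaging over nodes, some fixed node does so with probability at least $5/(8n)$. Its value is large enough.

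**Tree candidates.** These are generated only if $L>12\ln n$. Sample a world, and join the artificial root to every node by an edge of length
$$w=\lceil\max\{L/b,\,2\ln n\}\rceil.$$
Live edges have length zero and links have length $\hat\ell$. For every $k$, compute an $\alpha$-approximate tree and apply Lemma 5 with $\beta=L/3$.

If the subtree contains the artificial root, let $S$ be the root's children in it. Then $|S|\le L/(3w)\le b$. Otherwise let $S$ consist of its top node. In both cases, let $\hat r$ be its number of nodes of $V$. Since $w\ge2\ln n$,
$$\kappa(g,S,\hat r)+2|S|\ln n\le L/3+2\ln n\le L/2.\tag{8}$$

*These candidates are feasible.* For each set $S$, let $r_S$ be the least integer with $\Pr[|R_g(S)|\ge r_S]<\eta$. By Theorem 4.1(a) and Markov's inequality, the probability that some $S$ satisfies (8) with $r_S$ in place of $\hat r$ is at most
$$\sum_Se^{L/2}n^{-2|S|}\cdot e\eta\le e^2\sqrt\eta\le e^2n^{-6}.$$
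Outside this event, every candidate from this world is feasible.

*One of them is large.* By Theorem 4.1(b) and (7), with probability at least $5/8$ there is a set $\Lambda$ with
$$\ell(\Lambda)=O(L\log n),\qquad|R_{g+\Lambda}(S^*)|\ge r^*/2,\qquad|R_g(S^*)|<r^*/4.$$
Take a spanning forest of $R_{g+\Lambda}(S^*)$ rooted at $S^*$, and discard its trees that contain no link. The discarded nodes lie in $R_g(S^*)$, so at least $r^*/4$ nodes remain.

Each remaining tree contains a link, so there are at most $\min\{b,\ell(\Lambda)/(2\ln n)\}$ of them. Joining them to the artificial root costs $O(L+\ell(\Lambda))$. The algorithm therefore finds a tree of length $O(\alpha L\log n)$ with at least $r^*/4$ nodes of $V$. Lemma 5 gives $\hat r\ge r^*/O(\alpha\log n)$.

Repeating with $O(\log n)$ worlds makes both properties hold with high probability. ∎

**Corollary 5.2.** *Suppose the optimum $\eta^*$ of Problem 3 satisfies $0<\eta^*\le1/(2n)$. With the same resources one can find, with high probability, $b$ seeds that reach $r/O(\alpha\log n)$ nodes with probability at least $\eta^*/2$.*

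*Proof.* Let $Q$ be the ratio in Theorem 5.1. Run its algorithm for every power of two $\eta$ between $\frac12\prod_ep(e)$ and $1/(2n)$. Return the set found for the largest $\eta$ whose value is at least $r/Q$. The run with $\eta^*/2<\eta\le\eta^*$ qualifies with high probability. Link lengths and the first two kinds of candidates are computed only once. The probabilities of an infeasible tree candidate form a geometric series, so all outputs are feasible with high probability. ∎

## 6 Conclusion

A rare large cascade can nearly be reproduced in a typical world by a number of extra seeds proportional to its tail exponent. This reduces exponentially small upper tails to a tree problem, and gives approximation algorithms for all four tail bound problems of [20] at small probabilities.

Our results are theoretical, and the constants are not optimized. They do not address failure probabilities close to zero, or seed search at constant confidence. The factor $\log n$ is tight for our estimator, but we do not know whether it is necessary for polynomial-time algorithms on undirected networks.

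## References

[1] M. Aizenman and C. M. Newman. 1984. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36.

[2] A. Barvinok and A. Samorodnitsky. 2007. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.* 158.

[3] J. van den Berg and H. Kesten. 1985. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22.

[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[5] R. Burkholz and J. Quackenbush. 2021. Cascade size distributions: Why they matter and how to compute them efficiently. In *AAAI*.

[6] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. 1999. Approximation algorithms for directed Steiner problems. *J. Algorithms* 33.

[7] W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

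[8] N. Garg. 2005. Saving an epsilon: A 2-approximation for the k-MST problem in graphs. In *STOC*.

[9] M. Hajiaghayi and C. Yun. 2026. Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree. arXiv:2612.22610.

[10] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

[11] A. K. Hartmann. 2011. Large-deviation properties of largest component for random graphs. *Eur. Phys. J. B* 84.

[12] C. S. Helvig, G. Robins, and A. Zelikovsky. 2001. An improved approximation scheme for the Group Steiner Problem. *Networks* 37.

[13] T. Hutchcroft. 2021. Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probab. Theory Relat. Fields* 181.

[14] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[15] D. Kiss. 2014. Large deviation bounds for the volume of the largest cluster in 2D critical percolation. arXiv:1404.2118.

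[16] R. Mishra, A. Adiga, and A. Vullikanti. 2026. Reconstructing network outbreaks under group surveillance. arXiv:2602.11419.

[17] N. Ohsaka and Y. Yoshida. 2017. Portfolio optimization for influence spread. In *WWW*.

[18] B. Pittel. 2001. On the largest component of the random graph at a nearcritical stage. *J. Combin. Theory Ser. B* 82.

[19] R. Ravi, R. Sundaram, M. V. Marathe, D. J. Rosenkrantz, and S. S. Ravi. 1996. Spanning trees—short or small. *SIAM J. Discrete Math.* 9.

[20] M. Simpson, L. V. S. Lakshmanan, V. Srinivasan, and A. Thomo. 2025. On influence tail bounds in online social networks. In *CIKM*.

[21] M. Talagrand. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

[22] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang. 2014. Minimizing seed set selection with probabilistic coverage guarantee in a social network. In *KDD*.
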